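# Multiplicative Approximation Schemes for Synchronization over the Special Euclidean Group on Minor-Free Graphs and Solid Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifiably correct algorithms for synchronization over $\mathrm{SE}(d)$ recover a maximum-likelihood estimate when the noise lies below an instance-dependent threshold. We ask what can be guaranteed beyond that threshold, and approximate the optimal cost $p^*$ on two classes of geometric instances with $n$ poses.

On graphs that exclude a fixed minor, with arbitrary measurements, we reach cost $(1+\varepsilon)p^*$ in expected time $\exp((\rho\log(nW)/\varepsilon)^{O(1)})$. Here $W$ is the ratio of the largest weight to the smallest, and $\rho$ is a given bound on the radius of an optimal map and on the imbalance between rotational and translational weights. Rotation averaging has $\rho=1$, so for polynomial $W$ it has a quasi-polynomial approximation scheme on these graphs. For polynomial $\rho$, approximation within any polynomial factor is NP-hard even on planar graphs.

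For *solid* maps, whose true poses mesh a cube and whose weights are comparable, the radius plays no role. We reach cost $(1+\varepsilon)p^*+\varepsilon p_{\rm out}$, where $p_{\rm out}$ is the cost, at the true poses, of the measurements whose error exceeds a fixed constant. The running time is quasi-polynomial, and polynomial on lattice graphs. This is a $(1+\varepsilon)$-approximation for adversarial errors below that constant, where the SE-Sync lower bound can be too small by a factor $\Omega(n)$. With high probability it is also one for the standard random model on full lattices, at any bounded noise level.

## 1 Introduction

### 1.1 Motivation

Pose-graph simultaneous localization and mapping (SLAM) asks for $n$ poses in $\mathrm{SE}(d)$ that best fit noisy measurements of their relative transforms. Rosen, Carlone, Bandeira and Leonard [1] showed that a semidefinite relaxation solves this nonconvex problem exactly when the noise is small enough. Their algorithm, SE-Sync, has no a priori guarantee at larger noise. They observed that local search still appeared to find good estimates there, but could not certify them.

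It is natural to ask whether the restriction on the noise belongs to the problem or to the method. Pose graphs come from motion through physical space, so they often lie on a surface or fill a volume. We show that this geometry can take the place of a small-noise assumption if a factor $1+\varepsilon$ is tolerated. The guarantee should be multiplicative, like the relative suboptimality reported in [1], because $p^*$ can be far smaller than the total weight of the measurements.

### 1.2 Related work

Existing global guarantees fall mainly into two classes. The first proves exactness of a relaxation, or a benign landscape, under a bound on the noise or the residuals. Such results cover rotation averaging [2], phase synchronization on the complete graph [3], orthogonal synchronization on general graphs [4], and two-dimensional pose graphs [5]. On general graphs these bounds deteriorate with the spectral gap, which is small for large maps.

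The second class allows arbitrary data. Cheeger inequalities [6] and Grothendieck-type rounding [7] apply to orthogonal synchronization, but do not approximate the least-squares cost within $1+\varepsilon$. Baker's technique [8] handles bounded variables on planar graphs, with error proportional to the total weight [9]. Bounded treewidth permits approximate polynomial optimization [10] and faster certifiable solvers [11]. We know of no earlier multiplicative scheme for pose-graph optimization or rotation averaging on graphs of unbounded treewidth.

Our structural theorem is an analogue, for Dirichlet energy, of the low-treewidth embeddings of Euclidean, doubling and minor-free *metrics* [12–15]. Its proof borrows several ideas:

- light separators built from a small sample [16, 17];
- exponential-shift clustering [18, 19];
- Shepard interpolation [20] and Blackwell approachability [21];
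- multilevel finite-element splittings [23, 24].

Our rounding adapts the projection argument of Hardt and Lin [25]. Our rigidity estimate builds on the work of John [26] and of Friesecke, James and Müller [27, 28]. Ciarlet and Mardare [29] proved related estimates with a smooth reference deformation.

### 1.3 Contribution

- We prove that minor-free networks and solid networks can be *compressed* (Theorem 4). After a small change in energy, any function has low-dimensional restrictions to the bags of a tree decomposition.
- We give a $(1+\varepsilon)$-approximation on these graphs for arbitrary measurements (Theorem 1). It is quasi-polynomial when $\rho$ is polylogarithmic and $W$ is polynomial. This includes rotation averaging with polynomial $W$.
- We remove the dependence on $\rho$ for solid maps with comparable weights, at the price of the term $\varepsilon p_{\rm out}$. On lattice graphs the running time is polynomial (Theorem 2 and Corollary 3).
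- We show that the SE-Sync relaxation does not give these guarantees, and that $\rho$ cannot be dropped on general planar graphs (Section 5).

These are complexity results. The exponents are large, and we do not propose the algorithms as practical solvers.

## 2 Problem formulation

### 2.1 Notation and mathematical preliminaries

**Graphs.** $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices and $m$ edges. Each edge has an orientation $e=(i,j)$. A *tree decomposition* is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a subtree.

**Energy.** The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm. Given conductances $w_e>0$, set
$$\nabla_ef=f_j-f_i,\qquad \mathcal E(f)=\sum_e w_e|\nabla_ef|^2 .$$
Linear maps on $\mathbb R^V$ act coordinatewise on vector-valued functions.

**Solid graphs.** Points $\bar t_i\in\mathbb R^D$ *realize $G$ as a $K$-solid graph* if:

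1. they are the vertices of a triangulation of a cube, each of whose simplices has diameter at most $K$ and contains a ball of radius $1/K$;
2. every edge of $G$ has length at most $K$;
3. any two vertices of a simplex are joined by a path of at most $K$ edges of $G$.

Such a graph has bounded degree, and its graph distance is comparable to Euclidean distance. Its edges may cross. Our algorithms are never given the points $\bar t_i$.

A *lattice graph* has vertex set $\{0,\dots,L\}^D$ and edges only between points at $\ell_\infty$-distance 1. Points at Euclidean distance 1 must be joined by a path of at most $K$ edges. It is *full* if all such points are adjacent. Lattice coordinates are part of the input.

**Conventions.** The parameters $d\ge2$, $D$, $K$ and an excluded minor $H$ are fixed. Constants $C,c$ and implied constants depend only on them, and $\varepsilon\in(0,1)$. We count real arithmetic operations, treating square roots, eigendecompositions and convex quadratic programs as polynomial-time primitives. Randomness affects running times only.

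### 2.2 The special Euclidean synchronization problem

Each edge carries a measurement $(\tilde t_e,\tilde R_e)\in\mathrm{SE}(d)$ and weights $\kappa_e,\tau_e>0$. Let $W$ be the ratio of the largest of all these weights to the smallest. A configuration $x=(t,R)\in\mathrm{SE}(d)^n$ has residuals
$$r_e^R(x)=R_j-R_i\tilde R_e,\qquad r_e^t(x)=t_j-t_i-R_i\tilde t_e .$$

**Problem 1** (Maximum-likelihood estimation).
$$p^*=\min_x F(x),\qquad F=\sum_eF_e,\qquad F_e=\kappa_e|r_e^R|^2+\tau_e|r_e^t|^2 .$$

The cost is invariant under a common rigid motion of all poses. Write $F^{\rm rot}(R)$ for its rotational part. *Rotation averaging* is the case $\tilde t_e=0$, $\tau_e=\kappa_e$.

In the *generative model* of [1], the measurements are the relative poses of a true configuration $\bar x$, perturbed independently. Translations receive Gaussian noise of covariance $\tau_e^{-1}I$. Rotations are multiplied by a random rotation $N$ with density proportional to $\exp(\kappa_e\operatorname{tr}N)$.

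### 2.3 Main results

**Theorem 1** (Arbitrary measurements). *Suppose that $G$ is $H$-minor-free, or that $G$ is $K$-solid in $\mathbb R^D$ and the $\kappa_e$ differ by at most a factor $K$. Let $\rho\ge1$ be given such that $\rho^{-2}\kappa_e\le\tau_e\le\kappa_e$ for all $e$, and some minimizer has $|t_i|\le\rho$ for all $i$. Then a configuration with*
$$F(\hat x)\le(1+\varepsilon)p^*$$
*can be computed in expected time $\exp((\rho\log(nW)/\varepsilon)^{O(1)})$. For rotation averaging one may take $\rho=1$.*

The unit of length can be chosen freely. If $\kappa_e/\tau_e$ is constant, $\rho$ bounds the radius of the map in units of $\sqrt{\kappa_e/\tau_e}$. For rotation averaging on minor-free graphs the hypotheses can be checked from the input, so $F(\hat x)/(1+\varepsilon)$ is a certified lower bound on $p^*$.

**Theorem 2** (Solid maps of any size). *There is $\delta_0=\delta_0(d,K)\in(0,1)$ with the following property. Suppose that $W\le K$ and that the positions of some configuration $\bar x$ realize $G$ as a $K$-solid graph in $\mathbb R^d$. Let the measurements be arbitrary. Call $e$ an outlier if $|r_e^R(\bar x)|^2+|r_e^t(\bar x)|^2>\delta_0^2$, and let $p_{\rm out}$ be the sum of $F_e(\bar x)$ over the outliers. Then a deterministic algorithm, which is not given $\bar x$, returns $\hat x$ with*
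$$F(\hat x)\le(1+\varepsilon)p^*+\varepsilon p_{\rm out}$$
*in time $\exp((\log n/\varepsilon)^{O(1)})$. If $G$ is also a $d$-dimensional lattice graph, the time is $(n/\varepsilon)^{O(\varepsilon^{-2d})}$.*

Without outliers this is a multiplicative scheme for adversarial errors, including systematic bias. The bound $\delta_0$ does not depend on $n$. Under random noise the outliers can be absorbed too.

**Corollary 3** (The generative model). *In Theorem 2, let $G$ be a full $d$-dimensional lattice graph whose weights lie in $[\omega,K\omega]$ for some $\omega\ge1/K$. Draw the measurements from the generative model with true configuration $\bar x$. With probability at least $1-Ce^{-cn}$, a $(1+\varepsilon)$-approximation is obtained in time $(n/\varepsilon)^{O(\varepsilon^{-2d})}$. The constants do not depend on $\omega$.*

## 3 Compressing the measurement graph

### 3.1 Low-dimensional restrictions to bags

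Baker's technique deletes a random set $B$ of vertices and leaves small treewidth. That does not suffice here, since the cost of ignoring even one measurement has no bound in terms of $p^*$. We will interpolate across $B$ using a few parameters.

A *$(k,\gamma)$-compression* of $(G,w)$ is a finitely supported distribution on triples $(\Phi,B,\mathcal T)$, called its *members*. Here $\Phi:\mathbb R^V\to\mathbb R^V$ is linear and fixes constants, $B\subseteq V$, and $\mathcal T$ is a tree decomposition of $G$ with polynomially many bags. We require:

- **(C1)** For every bag $X$, the space $\{(\Phi f)|_X:f\in\mathbb R^V\}$ has dimension at most $k$, and $|X\setminus B|\le k$.
- **(C2)** For every vertex $i$ and function $f$, we have $\mathbb P(i\in B)\le\gamma$ and $\mathbb E\,\mathcal E(\Phi f-f)\le\gamma\,\mathcal E(f)$.

The compression is *local* if $\Phi f=f$ outside $B$ for all $f$. In that case the first part of (C1) implies the second.

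**Theorem 4** (Existence of compressions). *For $\gamma\in(0,1)$ the following compressions exist, and their members can be listed in expected time $n^{O(k)}$.*

*(a) If $G$ is $H$-minor-free and $w$ is arbitrary, a local one with $k=O(\gamma^{-2}\log^{10}n)$.*

*(b) If $G$ is $K$-solid in $\mathbb R^D$ and the $w_e$ differ by at most a factor $K$, a local one with $k=O(\gamma^{-D}\log^{2D+1}n)$.*

*(c) If $G$ is a lattice graph and the $w_e$ differ by at most a factor $K$, one with $k=O(\gamma^{-D})$.*

*The constructions in (b) and (c) are deterministic.*

The proof is in Appendix A.

### 3.2 Searching a compression

Let $[\cdot]_\delta$ round each coordinate down to a multiple of $\delta$.

**Lemma 5** (Global search). *Fix a member $(\Phi,B,\mathcal T)$, a constant $q$, and numbers $M\ge\delta>0$. Give each vertex outside $B$ at most $N$ possible labels, and each vertex of $B$ one label. Consider a cost that is a sum over edges of efficiently computable functions of the values $Z_i,Z_j\in\mathbb R^q$ and the labels at the two endpoints.*

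*In time $(nNM/\delta)^{O(k)}$ one can find values and labels that cost no more than any labelling combined with any $Z=[\Phi f]_\delta$ for which $\|\Phi f\|_\infty\le M$.*

*Proof.* For a bag $X$, the vectors $(\Phi f)|_X$ form a space of dimension at most $qk$. Within the box of radius $M$, rounding is constant on each face of an arrangement of $O(nM/\delta)$ hyperplanes in this space. There are $(nM/\delta)^{O(k)}$ faces, and they can be enumerated within a time bound of the same form. The bag has at most $N^k$ labellings.

Dynamic programming over $\mathcal T$ minimizes the cost exactly over all assignments whose restriction to every bag is one of these possibilities. This set contains the assignments in the statement. ∎

## 4 The approximation schemes

Both schemes repeatedly improve a current configuration. Each step searches globally over compressed deformations of it. The error of the step is a small fraction of the current cost, so iteration produces a multiplicative guarantee.

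### 4.1 Maps of bounded radius

Interpolating between rotations leaves $\mathrm{SO}(d)$, and no continuous retraction from the space of matrices onto $\mathrm{SO}(d)$ exists. The next lemma, proved in Appendix B, provides a substitute. Write $U^\flat$ for the first $d-1$ columns of $U$.

**Lemma 6** (Rounding to rotations). *There is an explicit family of $n^{O(1)}$ maps $\Theta:\mathbb R^{d\times(d-1)}\to\mathrm{SO}(d)$ such that:*

*(i) every $\Theta$ satisfies $|\Theta(Z)-U|\le C|Z-U^\flat|$ for all $Z$ and all $U\in\mathrm{SO}(d)$;*

*(ii) for any matrices $Z_i$, $i\in V$, and weights $w_e\ge0$, some $\Theta$ satisfies*
$$\sum_ew_e|\Theta(Z_j)-\Theta(Z_i)|^2\le C\log n\sum_ew_e|Z_j-Z_i|^2 .$$

Relative to a reference $x^0=(t^0,R^0)$, write a configuration as
$$R_i=U_iR_i^0,\qquad t_i=a_i+U_it_i^0. \tag{1}$$
Its residuals are linear in $(U,a)$:
$$
\begin{aligned}
r_e^R(x)&=(\nabla_eU)R_j^0+U_i\,r_e^R(x^0),\\
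r_e^t(x)&=\nabla_ea+(\nabla_eU)t_j^0+U_i\,r_e^t(x^0).
\end{aligned}\tag{2}
$$
In this subsection $\mathcal E$ has conductances $\kappa_e$, and $\Sigma=\sum_e\kappa_e$.

**Algorithm 1** (One improvement step). *Input:* a configuration with rotations $R^0$ and cost $F_0>0$.

1. Let $t^0$ minimize $F(\cdot,R^0)$ over $[-\rho,\rho]^{dn}$.
2. Set $\gamma=c\varepsilon^2/(\rho^6\log n)$ and $\Lambda^2=C\rho^4F_0$. Set $\delta^2=\gamma\min\{1,\Lambda^2/\Sigma\}$ and $M=C\Lambda\sqrt{n/\kappa_{\min}}$.
3. For each member of a local $(k,\gamma)$-compression and each $\Theta$, apply Lemma 5 to $F$, without labels. A value $Z_i=(Z_i',Z_i'')$ represents the pose (1) with $U_i=\Theta(I^\flat+Z_i')$ and $a_i=Z_i''$.
4. Return the best configuration found, or the input if it is better.

*Proof of Theorem 1.* Let $x^*$ be a minimizer with $|t_i^*|\le\rho$.

*The reference.* For any $R^0$, put $U_i=R_i^*(R_i^0)^{\mathsf T}$. By (2),
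$$\mathcal E(U)\le2p^*+2F^{\rm rot}(R^0).$$
The positions $U_i^{\mathsf T}t_i^*$ are feasible in Step 1. Together with $R^0$ they have translational residuals $(\nabla_eU)^{\mathsf T}t_j^*+U_i^{\mathsf T}r_e^t(x^*)$. Hence
$$F(x^0)\le C\rho^2\big(p^*+F^{\rm rot}(R^0)\big). \tag{3}$$

*Initialization.* Obtain rotations by composing the measurements along a spanning tree. The residual of an edge is then at most the sum of the residuals $|r^R(x^*)|$ on its fundamental cycle. So $F^{\rm rot}\le mnWp^*$, and Step 1 gives a configuration of cost at most $C\rho^2mnWp^*$.

Let $S=\sum_e\tau_e|\tilde t_e|^2$. The configuration with all poses equal to the identity costs at most $S+4d\Sigma$, whereas $\sqrt{p^*}\ge\sqrt S-2\rho\sqrt\Sigma$. If $S\ge C\rho^2\Sigma/\varepsilon^2$, that configuration is already a $(1+\varepsilon)$-approximation.

Otherwise start from the better of the two configurations. Then $F_0\le C\rho^2\Sigma/\varepsilon^2$ at every step, so $M/\delta\le(nW\rho/\varepsilon)^{O(1)}$. Stop if the cost is ever zero.

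*One step.* Write $x^*$ in the form (1). Fix a vertex $o$, and move $x^*$ rigidly so that $U_o=I$ and $a_o=0$. Put $f_i=(U_i^\flat-I^\flat,a_i)$. Equations (2) and (3), with $\kappa_e\le\rho^2\tau_e$, give
$$\mathcal E(f)\le\Lambda^2,\qquad F(x^0)\le\Lambda^2 .$$
Let $E(B)$ be the set of edges meeting $B$. By (C2), some member has $o\notin B$ and
$$\mathcal E(\Phi f-f)+\sum_{e\in E(B)}\big(\kappa_e|\nabla_ef|^2+F_e(x^0)\big)\le C\gamma\Lambda^2. \tag{4}$$
Since $(\Phi f)_o=0$, summing along paths gives $\|\Phi f\|_\infty\le M$. Let $Z=[\Phi f]_\delta$. By (4) and the choice of $\delta$,
$$\sum_{e\in E(B)}\kappa_e|\nabla_eZ|^2\le C\gamma\Lambda^2 .$$
Choose $\Theta$ by Lemma 6(ii), with weights $\kappa_e$ on $E(B)$ and zero elsewhere. Let $x'$ be the configuration represented by $Z$. By (2) and (4),
$$\sum_{e\in E(B)}F_e(x')\le C\rho^2\gamma\Lambda^2\log n .$$

Outside $B$, locality and Lemma 6(i) show that $(U_i,a_i)$ changes by at most $C\delta$. By (2), the weighted squared change in the residuals of the remaining edges is at most
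$$C\rho^2\delta^2\Sigma+C\delta^2F(x^0)\le C\rho^2\gamma\Lambda^2 .$$
Using $p^*\le F_0$, and taking $c$ small in Step 2, we obtain
$$F(x')\le\big(\sqrt{p^*}+C\rho\sqrt\gamma\,\Lambda\big)^2+C\rho^2\gamma\Lambda^2\log n\le p^*+\tfrac\varepsilon4F_0 .$$
By Lemma 5, Algorithm 1 does at least as well as $x'$.

*Iteration.* After $s$ steps the cost is at most
$$\frac{p^*}{1-\varepsilon/4}+4^{-s}C\rho^2mnWp^*.$$
Thus $O(\log(nW\rho/\varepsilon))$ steps suffice. Each takes expected time $(nW\rho/\varepsilon)^{O(k)}$, where $k=(\rho\log n/\varepsilon)^{O(1)}$. ∎

### 4.2 Solid maps

The factor $\rho$ arose because a small rotation moves distant points a long way. In a solid map, rigidity rules out such deformations unless they are expensive.

Rescale $F$ so that all weights lie in $[1,K]$, and let $\mathcal E$ have unit conductances. Define
$$\Delta(x,x^0)=\mathcal E(t-t^0)+\sum_i\mu_i|R_i-R_i^0|^2,\qquad \mu_i=1+\sum_{e=(i,j)}|\tilde t_e|^2 .$$
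The residuals are linear in $(t,R)$ and the degrees are bounded, so
$$\big|\sqrt{F(x)}-\sqrt{F(x^0)}\big|\le C\sqrt{\Delta(x,x^0)}. \tag{5}$$
The next result, proved in Appendix C, is a converse. Its right side involves the two configurations being compared. It does not involve $F(\bar x)$, which can be much larger than $p^*$.

**Proposition 7** (Rigidity between two configurations). *Under the hypotheses of Theorem 2, for any $x$ and $x^0$ there is a rigid motion $g$ with*
$$\Delta(gx,x^0)\le C\big(F(x)+F(x^0)+p_{\rm out}\big).$$

**Algorithm 2** (One improvement step). *Input:* a configuration $x^0$ and a guess $\hat p$ for $p_{\rm out}$.

1. Set $\gamma=c\varepsilon^2$ and $\Lambda^2=C(F(x^0)+\hat p)$. Stop if $\Lambda=0$. Set $\delta=\Lambda\sqrt{\gamma/n}$ and $M=C\Lambda\sqrt n$.
2. For each member of a $(k,\gamma)$-compression, apply Lemma 5 to $F$, with $t=t^0+Z$ and the rotations as labels. For $i\in B$ the only label is $R_i^0$. For $i\notin B$ the labels form a $(\delta/\sqrt{\mu_i})$-net of the rotations within $\Lambda/\sqrt{\mu_i}$ of $R_i^0$.
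3. Return the best configuration found, or $x^0$ if it is better.

Each net has $(n/\varepsilon)^{O(1)}$ elements. It can be built by projecting a grid of matrices onto $\mathrm{SO}(d)$.

*Proof of Theorem 2.* Let $S=\sum_e|\tilde t_e|^2$. Then
$$p_{\rm out}\le C(n+S),\qquad S\le C(n+p_{\rm out}).$$
Moreover, $p_{\rm out}$ is either zero or at least $\delta_0^2$. We can therefore list $O(\log n)$ guesses, one of which satisfies $p_{\rm out}\le\hat p\le2p_{\rm out}$. We run the algorithm for every guess, keep the best result, and analyze this guess.

Initialize the rotations along a spanning tree and optimize the translations. After alignment at the root, each rotation is within $\sqrt{np^*}$ of its counterpart in a minimizer. Also $\mu_i$ is bounded, apart from outlier contributions of total size $O(p_{\rm out})$. By (5), the initial cost is at most $Cn^2(p^*+p_{\rm out})$.

Now consider one step. By Proposition 7, some minimizer satisfies $\Delta(x^*,x^0)\le\Lambda^2$. Put $f=t^*-t^0$. By (C2), some member satisfies
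$$\mathcal E(\Phi f-f)+\sum_{i\in B}\mu_i|R_i^*-R_i^0|^2\le\gamma\Lambda^2 .$$
Translate $x^*$ so that $\Phi f$ vanishes at one vertex. Then $\|\Phi f\|_\infty\le M$.

Let $x'$ have positions $t^0+[\Phi f]_\delta$, and give each vertex the label nearest to $R_i^*$. Then $\Delta(x',x^*)\le C\gamma\Lambda^2$. By (5),
$$F(x')\le p^*+\tfrac\varepsilon8\big(F(x^0)+\hat p\big).$$
Algorithm 2 does at least as well. After $O(\log(n/\varepsilon))$ steps the cost is at most $(1+\varepsilon)p^*+\varepsilon p_{\rm out}$. Parts (b) and (c) of Theorem 4 give the two running times. ∎

*Proof of Corollary 3.* Use the original weights. It suffices to show that $F(\bar x)\le Cn$ and $p^*\ge cn$ with the stated probability. Then $p_{\rm out}\le Cp^*$, and we apply Theorem 2 with $\varepsilon/C$.

The variables $F_e(\bar x)$ are independent and satisfy $\mathbb E\exp(F_e(\bar x)/4)\le C$. For the translational part this is a Gaussian integral. The rotational part contributes $z(\kappa_e/2)/z(\kappa_e)$, where
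$$z(\kappa)=\int_{\mathrm{SO}(d)} e^{-\kappa|N-I|^2/2}\,dN\asymp(1+\kappa)^{-d(d-1)/4}.$$
A Chernoff bound gives $F(\bar x)\le Cn$.

For the lower bound, choose $cn$ edge-disjoint 4-cycles. On one of them, three measurements determine a prediction $y$ of the translation measured on the fourth edge $e$. With probability at least $1/2$, those three translations have length at most $C$. In that event, every configuration costs at least $c\omega|\tilde t_e-y|^2$ on the cycle.

Conditionally on the three measurements, $\tilde t_e$ is Gaussian with covariance $\tau_e^{-1}I$. So $\omega|\tilde t_e-y|^2\ge c$ with probability at least $1/2$. The cycles are independent, and a second Chernoff bound completes the proof. ∎

## 5 Limits of relaxation and approximation

### 5.1 The semidefinite relaxation

Let $p^*_{\rm SDP}$ be the value of the SE-Sync relaxation. By the elimination of translations in [1], $p^*_{\rm SDP}\le F(t,Y)$ whenever $t_i\in\mathbb R^r$ and the $Y_i\in\mathbb R^{r\times d}$ have orthonormal columns.

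**Proposition 8.** *For every sufficiently small $\alpha>0$ there are arbitrarily large solid instances on the square lattice, with $d=2$, unit weights and all errors at most $\alpha$, such that $p^*_{\rm SDP}\le C$ and $p^*\ge c\alpha^2n$.*

*Proof.* Use the true positions $\{0,\dots,L\}^2$ with identity rotations. Direct the edges rightward and upward, and let $\phi(y)=\alpha y^2/(2L^2)$. Set $\tilde R_e=I$ everywhere. Set $\tilde t_e=(0,1)$ on vertical edges, and $\tilde t_e=(1+\phi(y),0)$ on horizontal edges at height $y$.

Consider the surface
$$X(x,y)=\Big(L(1+\phi)\cos\tfrac xL,\ L(1+\phi)\sin\tfrac xL,\ \int_0^y\sqrt{1-L^2\phi'^2}\Big).$$
Its coordinate tangents are orthogonal, with lengths $1+\phi$ and $1$. Its second derivatives are $O(1/L)$. Its points and unit tangent frames therefore have residuals $O(1/L)$, so $p^*_{\rm SDP}\le C$.

For the lower bound we may assume $p^*\le\alpha^2L^2$ and $L\ge1/\alpha$. Let $u$ interpolate the positions of a minimizer piecewise linearly, and put $A=\operatorname{diag}(1+\phi,1)$. As in (10) below, some rotation field $Q$ satisfies
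$$\int|\nabla u-QA|^2\le C(p^*+1).$$
By the rigidity theorem (9), after a rigid motion we have $\int|Q-I|^2\le C\alpha^2L^2$. Also,
$$|\operatorname{sym}((Q-I)A)|\le C\big(|Q-I|^2+\alpha|Q-I|\big).$$

Fix a smooth $\chi_0$, compactly supported in $(0,1)^2$, with integral 1. Put $\chi=\chi_0(\cdot/L)$. The matrix $\operatorname{cof}\nabla^2\chi$ is symmetric and divergence-free, so its integral against $\operatorname{sym}(\nabla u-I)$ vanishes. The contribution of $A-I$ to this integral is $\int\phi\,\chi_{yy}=\alpha$. Hence
$$\alpha\le C\sqrt{p^*+1}/L+C\alpha^2,$$
which gives the claim for small $\alpha$ and large $L$. ∎

### 5.2 Planar graphs of large radius

**Proposition 9.** *For every fixed $a>0$, approximating Problem 1 within a factor $n^a$ is NP-hard on planar graphs, even when $W$ and $\rho$ are polynomial in $n$.*

Thus $\rho$ cannot be replaced by $\log\rho$ in Theorem 1 unless NP has randomized quasi-polynomial algorithms. The proof uses a planar version of Saxe's line-embedding problem [30].

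*Proof.* Start from monotone not-all-equal 3-SAT [31], with clauses $1,\dots,M$ and every variable occurring at least twice. Form a graph on the clauses, the variables and a sink. Join clause $i$ to its variables and to the sink by edges of value $M+i$. Join each variable to the sink by an edge whose value is the sum of the values of its other edges.

Call an orientation *balanced* if incoming and outgoing values agree at every node. Balance at a variable forces its clause edges to point the same way. Balance at a clause is possible exactly when its three variable edges do not all point the same way. The sink is then balanced automatically. So a balanced orientation exists exactly when the formula is satisfiable.

Draw this graph with straight edges in general position, and place a node at each crossing. Edges of equal value share an endpoint, so crossing edges have different values. Balance at a crossing therefore preserves the direction of both edges.

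By planar duality, the following problem is NP-hard. Given a connected planar multigraph with positive integer lengths $\ell_e$, decide whether there are integers $z_u$ with $|z_u-z_v|=\ell_e$ on every edge. Let $N$ bound its size and its lengths; $N$ is polynomial in $M$.

Let $\mathbf e_s$ be the coordinate vectors, and put $p_1=0$ and $p_s=\mathbf e_s$ for $2\le s\le d$. Replace each edge $(u,v)$ of length $\ell$ by $d+1$ paths of two measurements each, directed from $u$ to $v$, all with $\tilde R=I$:

- One path has zero translations, $\kappa=1$ and $\tau=\eta$.
- Path $s$, for $1\le s\le d$, has translations $p_s$ and $\ell\mathbf e_1-p_s$, with $\kappa=\eta$ and $\tau=1$.

The resulting graph is simple and planar.

If $z$ exists, give $u$ the pose $(z_u\mathbf e_1,I)$. The middle pose of path $s$ can rotate $\ell\mathbf e_1-p_s$ to either of $\pm\ell\mathbf e_1-p_s$. Hence $p^*\le\eta N^{C}$.

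Conversely, suppose $F(x)\le\mu^2\le1$. After a rigid motion, all original vertices have rotations within $CN\mu$ of $I$. So $y=t_v-t_u$ satisfies
$$|y-p_s|=|\ell\mathbf e_1-p_s|+O(N\mu)\qquad(1\le s\le d).$$
Squaring and subtracting shows that $y$ is within $N^C\mu$ of $\pm\ell\mathbf e_1$. If $\mu$ is a sufficiently small inverse power of $N$, these signed integer lengths sum to zero on every cycle. Then $z$ exists.

Taking $\eta$ to be a much smaller inverse power of $N$ gives the gap $n^a$. The weights and the diameter of a minimizer are polynomially bounded. Rescaling lengths by $\eta^{-1/2}$ ensures $\tau_e\le\kappa_e$, with polynomial $\rho$. ∎

## 6 Conclusion

On minor-free graphs with small $\rho$ and polynomial $W$, arbitrary measurements do not prevent a quasi-polynomial $(1+\varepsilon)$-approximation of the maximum-likelihood cost. On solid maps with comparable weights, rigidity removes the restriction on the radius, up to the term $\varepsilon p_{\rm out}$. On lattice graphs it gives polynomial time.

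Several questions remain open. We do not know whether Theorem 4(a) holds with $k$ independent of $n$, or whether planar rotation averaging has a polynomial-time scheme. Theorem 2 treats cube-shaped regions with bounded detours. It does not cover maps with large holes, or lattices with independently deleted edges, whose longest detour grows with $n$.

## Appendix A. Proof of Theorem 4

The proof has four parts.

1. We reduce parts (a) and (b) to the construction of one random cut.
2. In a minor-free graph, we construct a cut adapted to a given vector-valued function. An averaging argument then removes the dependence on that function.
3. In a solid graph, we cut along spheres and retain the low eigenmodes.
4. On a lattice, a multilevel splitting prevents errors from accumulating across scales.

### A.1 From cuts to compressions

For nonempty $P\subsetneq V$, let $\mathcal H_P$ be the space of real functions vanishing outside $P$. Since $G$ is connected, $\mathcal E$ is a squared Hilbert norm on it.

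A *cut of rank $k_0$* is a triple $(S,B,T)$, with $S,B\subseteq P$ and $T$ a linear map on $\mathcal H_P$, such that:

- $Tf$ vanishes outside $B$;
- the map $f\mapsto(f-Tf)|_S$ has rank at most $k_0$;
- every component of $G[P]-S$ has at most half the size of $P$, and $S=P$ if $P$ is a singleton.

Size means the number of vertices in case (a). In case (b) it means the diameter in the metric of $G$.

**Lemma 10.** *Let $h=\lceil\log_2n\rceil+2$ and $\eta=\gamma/(4h^2)$. Suppose every connected $P\subsetneq V$ has a distribution on $n^{O(1)}$ cuts of rank $k_0$ satisfying*
$$\mathbb P(i\in B)\le\eta\quad(i\in P),\qquad\mathbb E\,\mathcal E(Tf)\le\eta\,\mathcal E(f)\quad(f\in\mathcal H_P). \tag{6}$$
*Then $G$ has a local $(1+hk_0,\gamma)$-compression with $n^{O(\log n)}$ members.*

*Proof.* Fix a vertex $o$. The pieces of level 1 are the components of $G-o$. Choose a cut $(S_P,B_P,T_P)$ of each piece, and let the components of $G[P]-S_P$ be its children. There are at most $h$ levels.

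Use one independent uniform number in $[0,1)$ per level to select all cuts on that level. This preserves each cut's distribution and leaves $n^{O(1)}$ outcomes per level.

The root bag is $\{o\}$. The bag of $P$ is the union of $S_P$ with its parent's bag. These bags form a tree decomposition, and the parent's bag contains all neighbors of $P$ outside $P$.

Let $\pi_P$ be the $\mathcal E$-orthogonal projection onto $\mathcal H_P$. Then $f-\pi_Pf$ is harmonic on $P$, so its values there are determined by $f$ on the parent's bag. Define
$$f^0=f,\qquad f^l=f^{l-1}-\sum_{P\text{ of level }l}T_P\pi_Pf^{l-1},\qquad\Phi f=f^h .$$
Let $B$ be the union of the sets $B_P$. The map $\Phi$ fixes constants and changes nothing outside $B$. Also $\mathbb P(i\in B)\le h\eta$.

On $S_P$, the function $f^l$ is a harmonic extension from the parent's bag plus a term of rank at most $k_0$. Later levels do not change the values on this bag. Induction gives (C1).

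Pieces of one level are nonadjacent, so their spaces $\mathcal H_P$ are orthogonal. Conditionally on the earlier levels, (6) gives
$$\mathbb E\,\mathcal E(f^l-f^{l-1})\le\eta\,\mathcal E(f^{l-1}).$$
The triangle inequality for $(\mathbb E\,\mathcal E(\cdot))^{1/2}$ now yields
$$\big(\mathbb E\,\mathcal E(\Phi f-f)\big)^{1/2}\le\big((1+\sqrt\eta)^h-1\big)\mathcal E(f)^{1/2}\le\sqrt{\gamma\,\mathcal E(f)}. \qquad ∎$$

### A.2 Minor-free graphs

We use the following result [22, Theorem 3.1]. For every integer $p\ge1$, the vertices of an $H$-minor-free graph can be partitioned in polynomial time into $p+1$ classes, so that deleting any one class leaves treewidth at most $Cp$.

**Lemma 11** (A cut adapted to one function). *Let $y:V\to\mathbb R^q$ vanish outside $P$ and be injective and nonzero on $P$. Let $\nu$ be a nonnegative measure on $P$. For $\theta\in(0,1)$, there is a cut of rank $k_0=O(\theta^{-2}\log^5n)$ with*
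$$\mathcal E(Ty)+\nu(B)\le\theta\big(\mathcal E(y)+\nu(P)\big).$$
*For $q\le n$, it can be found in expected time $n^{O(k_0)}$.*

*Proof.* Let $\mu$ be the probability measure on $P$ proportional to
$$\nu(i)+\sum_{e\ni i}w_e|\nabla_ey|^2 .$$
The normalizing total is at most $\nu(P)+2\mathcal E(y)$. Put $\delta=c\theta^2/\log^4n$.

*A small sample.* For each $i\in P$, take the smallest set of the form $\{j\in P:|y_j-y_i|\le s\}$ that has mass at least $\delta$. By averaging, some vertex lies in a $\delta$-fraction of any family of these sets. Greedy selection therefore gives a set $N$ meeting all of them, with $|N|\le1+\delta^{-1}\ln n$.

Let
$$\mathcal Y=\{0\}\cup y(N),\qquad r_i=\operatorname{dist}(y_i,\mathcal Y),\qquad P'=P\setminus N .$$
Then $r_i>0$ exactly on $P'$. For $i\in P'$, the set $\{j\in P:|y_j-y_i|<r_i\}$ misses $N$. It therefore has mass less than $\delta$.

Give each edge of $G[P']$ the length
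$$\ell_e=8|\nabla_ey|/\max(r_i,r_j),$$
and let $d_\ell$ be the resulting path metric. Consider a path of length at most 2 starting at $i$, and let $\sigma$ be the maximum of $|y_j-y_i|$ along it. All its vertices have $r_j\le r_i+\sigma$. So $\sigma\le(r_i+\sigma)/4$, and hence $\sigma<r_i$. Thus every $d_\ell$-ball of radius 2 has mass less than $\delta$.

*A separator with a light neighborhood.* Set $\beta=3\ln n$ and $s=1/(2\beta)$. Draw independent exponential variables $X_v$ of rate $\beta$, for $v\in P'$. Assign $i$ to the vertex $v$ maximizing $X_v-d_\ell(v,i)$.

Each cluster is connected, since it contains the shortest paths from its center to its vertices. It lies within distance $X_v$ of that center. With probability at least $8/9$, all $X_v\le1$.

If cluster $v$ comes within distance $s$ of $i$, then $X_v-d_\ell(v,i)$ is within $2s$ of the maximum at $i$. For every real $a$,
$$\mathbb P(X_v\ge a-2s)\le e^{2\beta s}\,\mathbb P(X_v\ge a).$$
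Condition on the other variables and sum over $v$. The expected number of clusters within distance $s$ of $i$ is then at most $e^{2\beta s}<3$.

Define the cost of a cluster as the mass of its $s$-neighborhood. With constant probability, every cluster costs at most $\delta$ and the total cost is at most 6. Repeat until this holds.

Contracting the clusters gives an $H$-minor-free graph. Apply the cited partition with $p=\lceil\delta^{-1/2}\rceil$, and delete its cheapest class. The remainder has treewidth at most $Cp$. Deleting at most $Cp+1$ further clusters therefore leaves components with at most $|P|/2$ original vertices each. These clusters can be found by exhaustive search.

Let $S'$ be the union of all deleted clusters, and set
$$S=S'\cup N,\qquad \zeta_i=(1-d_\ell(i,S')/s)_+,\qquad B=\{i:\zeta_i>0\},$$
with $\zeta=0$ outside $P'$. Then
$$\mu(B)\le6/p+(Cp+1)\delta\le C\sqrt\delta. \tag{7}$$

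*Interpolation.* Let $\alpha=\max(2,\ln|\mathcal Y|)$. For $z\notin\mathcal Y$, define weights $\varphi_a(z)$, $a\in\mathcal Y$, that are proportional to $|z-a|^{-\alpha}$ and sum to one. Extend them continuously to $\mathcal Y$.

Writing $r(z)=\operatorname{dist}(z,\mathcal Y)$, Jensen's inequality gives
$$\sum_a\varphi_a(z)|z-a|\le|\mathcal Y|^{1/\alpha}r(z)\le3r(z).$$
Moreover, $|\nabla\varphi_a|\le2\alpha\varphi_a/r$ and $\sum_a\nabla\varphi_a=0$. Hence $z\mapsto\sum_a\varphi_a(z)a$ is $6\alpha$-Lipschitz.

Define
$$(Jf)_i=\sum_{v\in N}\varphi_{y_v}(y_i)f_v,\qquad Tf=\zeta\,(f-Jf).$$
On $S$, the function $f-Tf$ depends only on $f|_N$. So $(S,B,T)$ is a cut of rank at most $|N|$.

The function $g=y-Jy$ satisfies $|g_i|\le3r_i$ and $|\nabla_eg|\le C\log n\,|\nabla_ey|$. For an edge inside $P'$,
$$|\nabla_e(\zeta g)|\le|\nabla_eg|+3r_j\ell_e/s\le C\log n\,|\nabla_ey| .$$
If just one endpoint, say $i$, lies in $P'$, then $r_i\le|\nabla_ey|$ and the same bound holds. Edges missing $B$ contribute nothing. By (7),
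$$\mathcal E(Ty)+\nu(B)\le C\sqrt\delta\,\log^2n\,\big(\nu(P)+2\mathcal E(y)\big).$$
The choice of $\delta$ completes the proof. ∎

We now obtain (6). Set $\theta=\eta/3$. Associate with each cut the positive semidefinite operator
$$A=T^*T\oplus\operatorname{diag}(\mathbf 1_B)$$
on $\mathcal H_P\oplus\mathbb R^P$. This space has dimension $q\le2n$.

Given any positive definite $X$ on this space, write its first diagonal block as $\sum_af_a\langle f_a,\cdot\rangle$ for a basis $(f_a)$ of $\mathcal H_P$. Apply Lemma 11 with $y=(f_a)_a$ and with $\nu$ equal to the diagonal of the second block. This produces a cut with
$$\operatorname{tr}(XA)\le\theta\operatorname{tr}X .$$

Construct cuts successively. Let $Y$ be the sum of $A-2\theta I$ over those constructed so far, and let $Y_+$ be its positive part. Choose the next cut using
$$X=Y_+/\operatorname{tr}Y_++I/q,$$
omitting the first term if $Y_+=0$. Since $\operatorname{tr}X\le2$, the new cut satisfies
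$$\langle Y_+,A-2\theta I\rangle\le0,\qquad\operatorname{tr}A\le2\theta q .$$
In particular, $|A-2\theta I|\le4\theta q$.

The norm $|Y_+|$ is the distance from $Y$ to the negative semidefinite cone. Its square therefore increases by at most $(4\theta q)^2$ per step. After $64n^2$ steps, the average of the operators $A$ is at most $3\theta I$.

This is (6), with $k_0=O(\eta^{-2}\log^5n)$. Lemma 10 proves part (a).

### A.3 Solid graphs

Normalize $w_e\in[1,K]$. Let $P$ have diameter $R$ in the graph metric $d_G$, and put $s=c\eta R$. If $s<1$, then $|P|\le C\eta^{-D}$, and we take $S=P$, $T=0$, $B=\emptyset$.

Otherwise, greedily cover $P$ by balls of radius $R/8$. Comparison with Euclidean distance shows that $O(1)$ centers suffice. Choose an integer $r\in(R/8,R/4]$ uniformly. Let $S$ consist of the vertices of $P$ at distance exactly $r$ from some center. Each component of $G[P]-S$ stays inside one ball of radius $r$, so its diameter is at most $R/2$.

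Put $\zeta_i=(1-d_G(i,S)/s)_+$ and $B=\{i\in P:\zeta_i>0\}$. Every vertex satisfies $\mathbb P(\zeta_i>0)\le Cs/R$.

Let $\Pi$ project $\mathcal H_P$ onto the eigenvectors of the Dirichlet Laplacian of $P$ with eigenvalue at most $s^{-2}$. To bound its rank, interpolate $f\in\mathcal H_P$ linearly on the realizing triangulation. Partition the cube into subcubes of side comparable to $c's$, for a small constant $c'$. Only $O(\eta^{-D})$ of them meet simplices with a vertex in $P$. If the interpolant has mean zero on each, the Poincaré inequality gives
$$\sum_if_i^2\le Cc'^2s^2\mathcal E(f)\le\tfrac12s^2\mathcal E(f).$$
By the min–max principle, $\operatorname{rank}\Pi=O(\eta^{-D})$.

Set $g=f-\Pi f$ and $Tf=\zeta g$. Then $f-Tf=\Pi f$ on $S$. Also $\mathcal E(g)\le\mathcal E(f)$ and $\sum_ig_i^2\le s^2\mathcal E(f)$. Since $|\nabla_e\zeta|\le1/s$ and the degrees are bounded,
$$\mathbb E\,\mathcal E(Tf)\le\frac{Cs}{R}\Big(\mathcal E(g)+s^{-2}\sum_ig_i^2\Big)\le\eta\,\mathcal E(f).$$
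This gives (6), and Lemma 10 proves part (b).

### A.4 Lattice graphs

Here $\mathcal E$ is comparable, after scaling, to the nearest-neighbor energy. Let $2^J$ be the least power of two that is at least $L$, and put $\Omega=[0,2^J]^D$. Let $\mathcal V_j$ be the space of continuous piecewise linear functions on the standard (Kuhn) triangulation of $\Omega$ with mesh $2^j$. These spaces are nested.

The multilevel norm equivalence [23, 24] states that, for $u\in\mathcal V_0$,
$$\int|\nabla u|^2+4^{-J}\int u^2\ \asymp\ \min\Big\{\sum_{j=0}^J4^{-j}\int u_j^2:\ u=\sum_ju_j,\ u_j\in\mathcal V_j\Big\},$$
with constants depending only on $D$.

Extend $f$ to $\Omega$ by reflection and linear interpolation, and call its mean $\bar f$. Let $\psi_{j,z}$ be the nodal hat functions of $\mathcal V_j$, scaled so that $\int\psi_{j,z}^2=4^j$. The norm equivalence and the Poincaré inequality give coefficients $a_{j,z}$, linear in $f$, such that
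$$f=\bar f+\sum a_{j,z}\psi_{j,z},\qquad\sum a_{j,z}^2\le C\mathcal E(f).$$
They also give, for arbitrary coefficients $a'_{j,z}$,
$$\mathcal E\Big(\sum a'_{j,z}\psi_{j,z}\Big)\le C\sum a_{j,z}'^2. \tag{8}$$

Choose an integer $b$ with $2^b$ comparable to $C/\gamma$, and a uniform shift $s\in\{0,\dots,2^{J+b}-1\}^D$. For $b\le l\le J+b$, the *walls of level $l$* are the hyperplanes $x_a\equiv s_a\pmod{2^l}$.

Discard $\psi_{j,z}$ if it is nonzero somewhere on a wall of level $j+b$. This has probability at most $2D2^{-b}$. Let $\Phi f$ be $\bar f$ plus the remaining terms, and let $B$ consist of the vertices on walls of level $b$. Then (8) gives (C2).

The closed cells cut out by the walls form a dyadic tree. Keep the cells that meet $V$, add a root, and assign bags as follows:

- The root bag contains the vertices on walls of level $J+b$.
- The bag of a cell of level $l>b$ contains its vertices on walls of level $l-1$.
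- The bag of a cell of level $b$ contains all its vertices.

Every edge lies in a cell of level $b$. A vertex on no wall lies in just one bag. A vertex whose highest wall has level $l$ lies in the bags of exactly those cells of level at most $l+1$ that contain it, with the root counted as level $J+b+1$. These cells form a subtree. So the bags form a tree decomposition.

On walls of level $l-1$, every retained hat with $j<l-b$ vanishes. Thus, on the bag of a cell of level $l>b$, the function $\Phi f$ agrees with an element of $\mathcal V_{l-b}$. Such restrictions span a space of dimension $O(2^{bD})$. On the root bag, $\Phi f$ is constant.

Leaf bags have $O(2^{bD})$ vertices, and all other bags lie in $B$. This proves (C1) and part (c). ∎

## Appendix B. Proof of Lemma 6

Let $\mathcal S$ be the set of $d\times(d-1)$ matrices with orthonormal columns. The map $U\mapsto U^\flat$ is a bi-Lipschitz bijection from $\mathrm{SO}(d)$ to $\mathcal S$, because the last column is a polynomial in the others.

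Let $A=P_AH_A$ be a polar decomposition, and let $\sigma(A)$ be the smallest singular value of $A$. For $P\in\mathcal S$,
$$\langle A,P_A-P\rangle=\tfrac12\operatorname{tr}\big(H_A(P_A-P)^{\mathsf T}(P_A-P)\big)\ge\tfrac12\sigma(A)|P_A-P|^2 .$$
Adding two such inequalities gives the standard perturbation bound
$$\big(\sigma(A)+\sigma(A')\big)|P_A-P_{A'}|\le2|A-A'| .$$

For a matrix $N$ with entries in $[-1/(4d),1/(4d)]$, put
$$Z^N=Z+\min\{1,2\operatorname{dist}(Z,\mathcal S)\}\,N .$$
Define $\Theta_N$ by $\Theta_N(Z)^\flat=P_{Z^N}$. The map $Z\mapsto Z^N$ is $3/2$-Lipschitz and fixes $\mathcal S$. The perturbation bound with $A'=U^\flat$ proves (i).

Now let $N$ be uniform in its cube. We claim that $\mathbb P(\sigma(Z^N)\le s)\le Cs^2$. If $\operatorname{dist}(Z,\mathcal S)\le1/2$, then $\sigma(Z^N)\ge1/4$, and the claim is immediate.

Otherwise $Z^N=Z+N$. If $\sigma(Z+N)\le s$, some column lies within $\sqrt d\,s$ of the span of the others. That span has codimension at least two. The column is independent of it and is uniform in a cube of fixed size. This proves the claim.

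Since $\sigma$ is 1-Lipschitz, the claim persists for $s\ge s_0$ when $N$ is uniform on a grid of spacing comparable to $s_0$. These grid points define our family. Take $s_0=c/\sqrt n$. With probability at least $1/2$, all the numbers $\sigma_i=\sigma(Z_i^N)$ exceed $s_0$. Integrating the tail bound gives
$$\mathbb E\big[\sigma_i^{-2}\mathbf 1_{\sigma_i>s_0}\big]\le C\log n .$$
The perturbation bound gives
$$|\Theta_N(Z_j)-\Theta_N(Z_i)|\le C|Z_j-Z_i|/\sigma_i .$$
Square, sum with weights $w_e$, and average over the event just described. This proves (ii). ∎

## Appendix C. Proof of Proposition 7

We use the geometric rigidity theorem [27, Theorem 3.1], with the uniformity stated in [28]. If $\Omega$ is a dilate of a $\lambda$-bi-Lipschitz image of the unit cube, then every $u\in H^1(\Omega;\mathbb R^d)$ satisfies
$$\min_{O\in\mathrm{SO}(d)}\int_\Omega|\nabla u-O|^2\le C(d,\lambda)\int_\Omega\operatorname{dist}^2(\nabla u,\mathrm{SO}(d)). \tag{9}$$

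### C.1 Rigidity relative to a rough metric

**Lemma 12.** *There is $\eta=\eta(d)>0$ with the following property. Let $\Omega$ be a cube, and let $A$ be a measurable matrix field with $|A-I|\le\eta$. Put*
$$\mathcal I(u)=\int_\Omega\operatorname{dist}^2(\nabla u,\mathrm{SO}(d)A).$$
*Then all Lipschitz maps $u,u^0:\Omega\to\mathbb R^d$ satisfy*
$$\min_{O\in\mathrm{SO}(d)}\int_\Omega|\nabla u-O\nabla u^0|^2\le C\big(\mathcal I(u)+\mathcal I(u^0)\big).$$

*Proof.* Scale so that $\Omega$ is the unit cube. We first replace $u^0$ by a bi-Lipschitz map.

Let $\xi=\operatorname{dist}(\nabla u^0,\mathrm{SO}(d)A)$. Let $\mathcal G$ be the closed set of points $x$ such that $\xi^2$ has mean at most $\eta^2$ on every axis-parallel subcube containing $x$. The maximal inequality gives
$$|\Omega\setminus\mathcal G|\le C\eta^{-2}\mathcal I(u^0).$$
If $\mathcal G$ is empty, $\mathcal I(u^0)$ is bounded below. The lemma then follows from $\int|\nabla u|^2\le C+2\mathcal I(u)$ and the same bound for $u^0$.

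Otherwise, for a small constant $\theta$, put $s(x)=\theta\operatorname{dist}(x,\mathcal G)/\sqrt d$ and
$$v(x)=\int_\Omega u^0\big((1-s(x))x+s(x)y\big)\,dy .$$
This map is Lipschitz and equals $u^0$ on $\mathcal G$. Almost everywhere on $\mathcal G$ we have $\nabla v=\nabla u^0$ and $\xi\le\eta$. Almost everywhere outside $\mathcal G$,
$$\nabla v(x)=\int_\Omega\nabla u^0\big((1-s)x+sy\big)\big[(1-s)I+(y-x)\nabla s^{\mathsf T}\big]\,dy .$$

The averaging cube has side $s$. It lies in a subcube of side at most $Cs/\theta$ that meets $\mathcal G$. Apply (9) on that subcube. For some rotation $O$, the mean of $|\nabla u^0-O|$ on the averaging cube is then at most $C\theta^{-d/2}\eta$. Since $s$ and $|\nabla s|$ are at most $\theta$,
$$\operatorname{dist}(\nabla v,\mathrm{SO}(d))\le\eta_1:=C(\theta+\theta^{-d/2}\eta)\quad\text{almost everywhere.}$$
Choosing $\theta$ first and $\eta$ second makes $\eta_1$ as small as we wish.

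Any two points $x,x'$ lie in a subcube of side at most $|x-x'|$. By (9) and the boundedness of $\nabla v$, the mean of $|\nabla v-O|^{d+1}$ on this subcube is at most $C\eta_1^2$, for some rotation $O$. Morrey's inequality gives
$$|v(x)-v(x')-O(x-x')|\le C\eta_1^{2/(d+1)}|x-x'| .$$
Fix $\theta$ and $\eta$ so that this makes $v$ a 2-bi-Lipschitz map. Since the two gradients agree almost everywhere on $\mathcal G$,
$$\int|\nabla v-\nabla u^0|^2\le C|\Omega\setminus\mathcal G|+C\int\xi^2\le C\mathcal I(u^0).$$
In particular, $\mathcal I(v)\le C\mathcal I(u^0)$.

Finally, write $\nabla u=QA+e$ and $\nabla v=Q'A+e'$, with the nearest rotations $Q,Q'$. Then
$$\nabla u-QQ'^{\mathsf T}\nabla v=e-QQ'^{\mathsf T}e' .$$
So $\nabla u(\nabla v)^{-1}$ is within $C(|e|+|e'|)$ of $\mathrm{SO}(d)$. Apply (9) to $u\circ v^{-1}$ on $v(\Omega)$, and change variables. This gives
$$\int|\nabla u-O\nabla v|^2\le C\big(\mathcal I(u)+\mathcal I(v)\big)$$
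for some rotation $O$, and the lemma follows. ∎

### C.2 Finishing the proof

Replace every outlier by the exact relative pose of $\bar x$, and call the resulting cost $F'$. Then $F'\le2F+2p_{\rm out}$, and all errors are now at most $\delta_0$.

For each simplex $\sigma$ of the realizing triangulation, choose a vertex $o$ and a tree $\mathcal T_\sigma$ of at most $dK$ measurements connecting its vertices. Each measurement belongs to boundedly many such trees. Starting from $\bar x_o$, compose the modified measurements along $\mathcal T_\sigma$ to obtain model poses $x_i^\sigma$.

For any configuration $x$, induction along this tree shows that the rigid motion $x_o\bar x_o^{-1}$ carries each $x_i^\sigma$ to within
$$C\Big(\sum_{e\in\mathcal T_\sigma}F'_e(x)\Big)^{1/2}$$
of $x_i$. Taking $x=\bar x$ shows that the model poses are within $C\delta_0$ of the true ones.

On $\sigma$, let $A$ be the gradient of the affine map $\bar t_i\mapsto t_i^\sigma$. Then $|A-I|\le C\delta_0$. Choose $\delta_0$ so that Lemma 12 applies.

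Given $x$, let $u$ be the piecewise linear map $\bar t_i\mapsto t_i$, and put $Q=R_o\bar R_o^{\mathsf T}$ on $\sigma$. Summing the tree estimates gives
$$\int_\Omega|\nabla u-QA|^2+\sum_\sigma\sum_{i\in\sigma}|R_i-QR_i^\sigma|^2\le CF'(x). \tag{10}$$

Define $u^0$ and $Q^0$ from $x^0$ in the same way. Lemma 12 and (10) bound $\int|Q-OQ^0|^2$ by $C(F'(x)+F'(x^0))$ for some rotation $O$. The second term of (10) transfers this bound to the poses. After rotating $x$ by $O^{\mathsf T}$,
$$\sum_i|R_i-R_i^0|^2\le C\big(F(x)+F(x^0)+p_{\rm out}\big).$$

For the original measurements, $|\tilde t_e|^2\le C$ on non-outliers, and $|\tilde t_e|^2\le CF_e(\bar x)$ on outliers. Since rotations are bounded, the same estimate holds for $\sum_i\mu_i|R_i-R_i^0|^2$. The identity
$$\nabla_e(t-t^0)=(R_i-R_i^0)\tilde t_e+r_e^t(x)-r_e^t(x^0)$$
then bounds $\mathcal E(t-t^0)$ and completes the proof. ∎

## References

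1. D. M. Rosen, L. Carlone, A. S. Bandeira, J. J. Leonard. SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group. arXiv:1612.07386.
2. A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. CVPR, 2018.
3. Y. Zhong, N. Boumal. Near-optimal bounds for phase synchronization. *SIAM J. Optim.*, 2018.
4. A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.
5. S. Ding, R. Chen, M. Cao, Z. Yang. Global optimality of pose graph optimization. arXiv:2610.14655.
6. A. S. Bandeira, A. Singer, D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. *SIAM J. Matrix Anal. Appl.*, 2013.
7. A. S. Bandeira, C. Kennedy, A. Singer. Approximating the little Grothendieck problem over the orthogonal and unitary groups. *Math. Program.*, 2016.
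8. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 1994.
9. N. Bansal, S. Bravyi, B. M. Terhal. Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs. *Quantum Inf. Comput.*, 2009.
10. D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 2018.
11. A. Subramanian, C. Holmes, T. D. Barfoot, F. Dellaert, F. Dümbgen. Exploiting chordal sparsity for globally optimal estimation with factor graphs. arXiv:2605.30617.
12. S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 1998.
13. K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. STOC, 2004.
14. V. Cohen-Addad, H. Le, Ma. Pilipczuk, Mi. Pilipczuk. Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. arXiv:2304.07268.
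15. H. Le. Planar graphs embed into graphs with treewidth $O(\log n/\epsilon)$. arXiv:2611.31072.
16. A. Adamaszek, A. Wiese. Approximation schemes for maximum weight independent set of rectangles. FOCS, 2013.
17. Mi. Pilipczuk, E. J. van Leeuwen, A. Wiese. Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. ESA, 2018.
18. G. L. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA, 2013.
19. A. Filtser. Scattering and sparse partitions, and their applications. ICALP, 2020.
20. D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. ACM National Conference, 1968.
21. D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.
22. E. D. Demaine, M. Hajiaghayi, K. Kawarabayashi. Algorithmic graph minor theory: decomposition, approximation, and coloring. FOCS, 2005.
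23. W. Dahmen, A. Kunoth. Multilevel preconditioning. *Numer. Math.*, 1992.
24. P. Oswald. *Multilevel Finite Element Approximation.* Teubner, 1994.
25. R. Hardt, F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.*, 1987.
26. F. John. Rotation and strain. *Comm. Pure Appl. Math.*, 1961.
27. G. Friesecke, R. D. James, S. Müller. A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity. *Comm. Pure Appl. Math.*, 2002.
28. G. Friesecke, R. D. James, S. Müller. A hierarchy of plate models derived from nonlinear elasticity by Gamma-convergence. *Arch. Ration. Mech. Anal.*, 2006.
29. P. G. Ciarlet, C. Mardare. Nonlinear Korn inequalities. *J. Math. Pures Appl.*, 2015.
30. J. B. Saxe. Embeddability of weighted graphs in $k$-space is strongly NP-hard. Allerton Conference, 1979.
31. T. J. Schaefer. The complexity of satisfiability problems. STOC, 1978.
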